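# A short small-gain proof for delayed finite-dimensional observer-based control of the 2D heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Fridman gave linear matrix inequalities (LMIs) under which a finite-dimensional observer-based controller stabilizes the 2D heat equation with non-local actuation and sensing and with known, bounded, time-varying input and output delays. They also showed feasibility for a large observer and small delays. We give a short, self-contained proof of both assertions for the same LMIs, with one misprinted matrix corrected. Stability follows from two scalar inequalities, one for the controlled modes and one for the remaining modes. Neither Halanay's inequality nor eigenvalue asymptotics is needed. The proof allows measurable delays and yields an explicit decay rate. Feasibility is proved when the gains place the nominal closed-loop poles strictly to the left of the decay margin used in the LMIs, a condition that is also necessary.

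**Key words:** 2D parabolic PDEs, observer-based control, time delay, small-gain argument.

## 1 Introduction

Finite-dimensional compensators for parabolic PDEs have long been built by modal decomposition [1,2]. For the 1D heat equation, Katz and Fridman obtained LMIs that determine the observer dimension [7] and admissible delays [8]. Wang and Fridman treated two space dimensions in [12]. Their main result, [12, Theorem 2.1], says that four LMIs imply exponential stability, and that these LMIs are feasible for a large observer and small delays.

The stability proof in [12] builds a vector Lyapunov–Krasovskii functional and bounds its derivative by the inequalities of Young, Jensen and Park. It removes the intermediate modes by sending a weight to infinity, and then invokes the vector Halanay inequality of [9]. The feasibility proof scales the decision variables with the observer dimension and uses Weyl's law. We know of no later, simpler proof.

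Our tools have clear precedents. The closest is the work of Grüne and Meurer [5], who combine mode-by-mode variation of constants with a small-gain theorem. They have no delays, and they assume that the reciprocal eigenvalues are summable, which fails in 2D. Selivanov and Fridman [11] describe the residual modes by an $L^2$ gain. Small-gain arguments in exponentially weighted supremum norms are used systematically by Karafyllis and Krstic [6]. For the input–output view of delays, see [4].

The contribution of this paper is the observation that the LMIs of [12] are exactly suited to such an argument. It simplifies the proof in three ways:

- The stable modes are integrated explicitly. They need no Lyapunov function, Young inequality or auxiliary weight.
- The LMIs bound two gains whose product is less than one. An inequality $U\le D+\kappa U$ with $\kappa<1$ replaces the vector Halanay inequality.
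- One choice of the matrix variables works for every observer dimension. Weyl's law is not needed, and the delay bound does not depend on that dimension.

Remark 2.1 explains the misprint and the strictness condition mentioned in the abstract. Section 3 applies the same proof to boundary sensing and, with constants different from those of [12], to Neumann actuation. Numbers quoted from [12] refer to its arXiv version.

*Notations and preliminaries:* As in [12], $\Omega\subset\mathbb R^2$ is a rectangle or a bounded connected domain of class $C^2$. Its boundary is split into parts $\Gamma_D$ and $\Gamma_N$ of positive measure. The operator $-\Delta$, with Dirichlet conditions on $\Gamma_D$ and Neumann conditions on $\Gamma_N$, has an orthonormal eigenbasis $\{\phi_n\}$ of $L^2(\Omega)$ with eigenvalues $0<\lambda_1\le\lambda_2\le\dots\to\infty$. Section 2 uses nothing else about this operator.

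We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm, and $|\cdot|$ for the Euclidean or induced matrix norm. For a symmetric $S\ge0$ we put $|x|_S^2=x^{\mathrm T}Sx$. Blocks determined by symmetry are marked $*$.

The next lemma is an integrated form of the usual Lyapunov–Krasovskii computation [3, Section 3.6]. It contains the inequality of Park, Ko and Jeong [10], which we obtain from one use of Cauchy–Schwarz.

**Lemma 1.1.** *Let $h,\delta>0$, $\varepsilon=\mathrm e^{-2\delta h}$, $S\ge0$ and $\mathcal R=\begin{bmatrix}R&G\\ *&R\end{bmatrix}\ge0$. Let $x:\mathbb R\to\mathbb R^m$ be locally Lipschitz and constant on $(-\infty,0]$, and let $\tau:[0,\infty)\to[0,h]$ be measurable. Put*

$$
\begin{aligned}
\xi(t)&=\operatorname{col}\{x(t)-x(t-\tau(t)),\ x(t-\tau(t))-x(t-h)\},\\
\Psi(t)&=|x(t)|_S^2-\varepsilon|x(t-h)|_S^2+h^2|\dot x(t)|_R^2-\varepsilon|\xi(t)|_{\mathcal R}^2 .
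\end{aligned}
$$

*Then $\int_0^T\mathrm e^{2\delta t}\Psi(t)\,dt\ge-h|x(0)|_S^2$ for all $T\ge0$.*

**Proof.** Fix $t$. Let $f(s)=\operatorname{col}\{\dot x(s),0\}$ for $s>t-\tau(t)$, and $f(s)=\operatorname{col}\{0,\dot x(s)\}$ otherwise. Then $\xi(t)=\int_{t-h}^tf(s)\,ds$ and $|f|_{\mathcal R}=|\dot x|_R$. Since $\varepsilon\mathrm e^{2\delta t}\le\mathrm e^{2\delta s}$ for $s\ge t-h$, Cauchy–Schwarz gives

$$
\varepsilon\mathrm e^{2\delta t}|\xi(t)|_{\mathcal R}^2\le h\int_{t-h}^t\mathrm e^{2\delta s}|\dot x(s)|_R^2\,ds .
$$

By Fubini's theorem, the integral of the right side over $[0,T]$ is at most $h^2\int_0^T\mathrm e^{2\delta s}|\dot x(s)|_R^2\,ds$. So the last two terms of $\Psi$ together contribute a nonnegative amount. The first two contribute

$$
\Big(\int_{T-h}^T-\int_{-h}^0\Big)\mathrm e^{2\delta s}|x(s)|_S^2\,ds\ge-h|x(0)|_S^2 .\qquad\square
$$

## 2 Non-local actuator and sensor

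### 2.1 The plant and the controller

Let $q\in\mathbb R$ and $b,c\in L^2(\Omega)^d$. The plant is

$$
\begin{aligned}
&z_t=\Delta z+qz+b^{\mathrm T}u(t-\tau_u),\qquad z(\cdot,0)=z_0\in L^2(\Omega),\\
&z=0\ \text{ on }\Gamma_D,\qquad \partial z/\partial\mathbf n=0\ \text{ on }\Gamma_N,\\
&y(t)=\langle c,z(\cdot,t-\tau_y)\rangle\ \text{ if }t\ge\tau_y,\qquad y(t)=0\ \text{ otherwise}.
\end{aligned}\tag{2.1}
$$

The delays $\tau_J=\tau_J(t)\in[0,h_J]$, $J\in\{y,u\}$, are measurable and known to the observer. This includes the differentiable and sawtooth delays of [12], where $h_J$ is called $\tau_{M,J}$.

Let $z_n,b_n,c_n$ be the coefficients of $z,b,c$ in the basis $\{\phi_n\}$, and put $\mu_n=\lambda_n-q$. Then

$$
\dot z_n=-\mu_nz_n+b_n^{\mathrm T}u(t-\tau_u).\tag{2.2}
$$

Fix $\delta>0$ and positive integers $N_0\le N$ with

$$
\mu_n>\delta\quad\text{for all }n>N_0.\tag{2.3}
$$

The observer $\hat z=\sum_{n\le N}\hat z_n\phi_n$ and the controller are

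$$
\begin{aligned}
&\dot{\hat z}_n=-\mu_n\hat z_n+b_n^{\mathrm T}u(t-\tau_u)+l_n\Big[y(t)-\sum_{i\le N}c_i\hat z_i(t-\tau_y)\Big],\\
&\hat z_n(t)=0\ \text{ for }t\le0,\qquad u=-K_0\operatorname{col}\{\hat z_n\}_{n\le N_0}.
\end{aligned}\tag{2.4}
$$

Here $l_n=0$ for $n>N_0$. Write

$$
A_0=-\operatorname{diag}\{\mu_n\}_{n\le N_0},\quad B_0=\operatorname{col}\{b_n^{\mathrm T}\}_{n\le N_0},\quad C_0=[c_1,\dots,c_{N_0}],\quad L_0=\operatorname{col}\{l_n\}_{n\le N_0}.
$$

For feasibility, the gains will be required to satisfy

$$
A_0-B_0K_0+\delta I\ \text{ and }\ A_0-L_0C_0+\delta I\ \text{ are Hurwitz}.\tag{2.5}
$$

Such gains exist under [12, Assumption 1]. It says that within each group of equal eigenvalues among the first $N_0$, the vectors $b_n$ are linearly independent, and so are the $c_n$. As $A_0$ is diagonal, this is the Hautus test for controllability and observability.

A solution is a continuous pair $(z,\hat z)$ that satisfies (2.2) and (2.4) in integrated form. The classical solutions of [12] are of this kind. A continuous $\hat z$ determines $z$ and $y$ by variation of constants, so (2.4) is a fixed-point equation $\hat z=\mathcal T\hat z$. On each interval $[0,T]$,

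$$
\|(\mathcal Tv-\mathcal T\tilde v)(t)\|\le C_T\int_0^t\max_{[0,s]}\|v-\tilde v\|\,ds .
$$

Picard iteration therefore gives a unique global solution.

### 2.2 Stability analysis and main theorem

**The closed loop.** Put $e_n=z_n-\hat z_n$, with $\hat z_n=0$ for $n>N$. Let

$$
X=\operatorname{col}\{\hat z_1,\dots,\hat z_{N_0},e_1,\dots,e_{N_0}\},\qquad X(t)=X(0)\ \text{ for }t<0,
$$

$$
F=\begin{bmatrix}A_0-B_0K_0&L_0C_0\\0&A_0-L_0C_0\end{bmatrix},\quad
\mathcal L=\begin{bmatrix}L_0\\-L_0\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}B_0\\0\end{bmatrix},\quad
\mathcal K=[K_0,0],\quad \mathcal C=[0,C_0].
$$

Then $u=-\mathcal KX$ at all times. The square bracket in (2.4) equals $\mathcal CX(t-\tau_y)+w(t)$, where

$$
w(t)=\sum_{n>N_0}c_ne_n(t-\tau_y)\ \text{ if }t\ge\tau_y,\qquad w(t)=-\mathcal CX(0)\ \text{ otherwise}.\tag{2.6}
$$

Put $x_y=X$ and $x_u=\mathcal KX$. Let $\xi_J$ be the vector $\xi$ of Lemma 1.1 formed from $x_J,\tau_J,h_J$. By (2.2) and (2.4), $X$ is locally Lipschitz and, for almost every $t\ge0$,

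$$
\dot X=\Lambda\eta,\qquad \eta=\operatorname{col}\{X,w,\xi_y,\xi_u\},\qquad \Lambda=[F,\ \mathcal L,\ -\mathcal L\mathcal C,\ 0,\ \mathcal B,\ 0].\tag{2.7}
$$

**The LMIs.** Fix $\delta_1>0$ and put

$$
\bar b_N^2=\sum_{n>N}|b_n|^2,\qquad \bar c_N^2=\sum_{n>N}|c_n|^2,\qquad \gamma=\frac{2\delta_1}{\bar c_N^2},\qquad \varepsilon_J=\mathrm e^{-2\delta h_J}.
$$

If $\bar b_N$ or $\bar c_N$ vanishes, replace it by any fixed positive number. The unknowns are:

- matrices $P,S_y,R_y>0$ and $G_y$ of order $2N_0$;
- matrices $S_u,R_u>0$ and $G_u$ of order $d$;
- scalars $\alpha,\beta_0>0$.

Define

$$
\begin{aligned}
\mathcal R_J&=\begin{bmatrix}R_J&G_J\\ *&R_J\end{bmatrix},\qquad \mathcal S_J=\begin{bmatrix}S_J&S_J\\ *&S_J\end{bmatrix},\\
\Theta&=PF+F^{\mathrm T}P+2\delta P+(1-\varepsilon_y)S_y+(1-\varepsilon_u)\mathcal K^{\mathrm T}S_u\mathcal K,\\
M&=[P\mathcal L,\ \ \varepsilon_yS_y-P\mathcal L\mathcal C,\ \ \varepsilon_yS_y,\ \ P\mathcal B+\varepsilon_u\mathcal K^{\mathrm T}S_u,\ \ \varepsilon_u\mathcal K^{\mathrm T}S_u],\\
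\Phi&=\begin{bmatrix}\Theta&M\\ *&-\operatorname{diag}\{\gamma I,\ \varepsilon_y(\mathcal S_y+\mathcal R_y),\ \varepsilon_u(\mathcal S_u+\mathcal R_u)\}\end{bmatrix}
+\Lambda^{\mathrm T}\big(h_y^2R_y+h_u^2\mathcal K^{\mathrm T}R_u\mathcal K\big)\Lambda .
\end{aligned}
$$

The LMIs numbered (2.26), (2.28), (2.33) and (2.38) in [12] are, in this order,

$$
\begin{bmatrix}-P&\mathcal K^{\mathrm T}\\ *&-\beta_0\bar b_N^{-2}I\end{bmatrix}<0,\tag{2.8a}
$$

$$
\mathcal R_y\ge0,\qquad\mathcal R_u\ge0,\tag{2.8b}
$$

$$
\Phi\le0,\tag{2.8c}
$$

$$
\alpha<2(\mu_{N+1}+\delta),\qquad\begin{bmatrix}-2\alpha\mu_{N+1}+\delta_1\beta_0/\delta&\alpha\\ *&-1\end{bmatrix}<0.\tag{2.8d}
$$

By Schur complements, (2.8a) says that $\bar b_N^2\mathcal K^{\mathrm T}\mathcal K<\beta_0P$. The matrix inequality in (2.8d) says that $\delta_1\beta_0/\delta<\mu_{N+1}^2-(\mu_{N+1}-\alpha)^2$. The best choice is $\alpha=\mu_{N+1}$, so (2.8d) is solvable in $\alpha$ exactly when

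$$
\delta_1\beta_0<\delta\mu_{N+1}^2.\tag{2.9}
$$

**Stability.** Assume (2.8). By (2.9) and continuity, there is $\sigma\in(0,\delta)$ with

$$
\kappa:=\frac{\mathrm e^{\sigma(h_y+h_u)}}{\mu_{N+1}-\sigma}\sqrt{\frac{\delta_1\beta_0}{\delta-\sigma}}<1.\tag{2.10}
$$

By linearity we may assume $\|z_0\|\le1$. Fix $T>0$ and consider the finite numbers

$$
U=\sup_{0\le t\le T}\mathrm e^{\sigma t}|u(t)|,\qquad W=\sup_{0\le t\le T}\mathrm e^{\sigma t}|w(t)| .
$$

Below, $t\in[0,T]$, and $D$ denotes constants independent of $T$, $z_0$ and the delay functions.

*Step 1: from $u$ to $w$.* We have $|u(t-\tau_u)|\le\mathrm e^{\sigma h_u}U\mathrm e^{-\sigma t}$. Variation of constants in (2.2), together with (2.3), gives

$$
\mathrm e^{\sigma t}|z_n(t)|\le|z_n(0)|+\frac{\mathrm e^{\sigma h_u}|b_n|}{\mu_n-\sigma}\,U,\qquad n>N_0.\tag{2.11}
$$

For $n>N$ we have $e_n=z_n$. For $N_0<n\le N$ we have $\dot e_n=-\mu_ne_n$, so $\mathrm e^{\sigma t}|e_n(t)|\le|z_n(0)|$. Insert these bounds into (2.6) and apply Cauchy–Schwarz:

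$$
W\le D+\mathrm e^{\sigma(h_y+h_u)}U\sum_{n>N}\frac{|b_n||c_n|}{\mu_n-\sigma}
\le D+\frac{\mathrm e^{\sigma(h_y+h_u)}\,\bar b_N\bar c_N}{\mu_{N+1}-\sigma}\,U.\tag{2.12}
$$

*Step 2: from $w$ to $X$.* Let $\Psi_J$ be the function $\Psi$ of Lemma 1.1 formed from $x_J,\tau_J,h_J,S_J,\mathcal R_J$. Using (2.7) and $x_J(t-h_J)=x_J(t)-[I,I]\xi_J(t)$, expansion gives

$$
\frac{d}{dt}|X|_P^2+2\delta|X|_P^2+\Psi_y+\Psi_u-\gamma|w|^2=\eta^{\mathrm T}\Phi\eta\le0
$$

almost everywhere. Multiply by $\mathrm e^{2\delta t}$ and integrate. By (2.8b) and Lemma 1.1,

$$
\mathrm e^{2\delta t}|X(t)|_P^2\le D+\gamma\int_0^t\mathrm e^{2\delta s}|w(s)|^2ds\le D+\frac{\gamma W^2}{2(\delta-\sigma)}\,\mathrm e^{2(\delta-\sigma)t}.
$$

Hence

$$
\mathrm e^{\sigma t}|X(t)|_P\le D+\frac1{\bar c_N}\sqrt{\frac{\delta_1}{\delta-\sigma}}\;W.\tag{2.13}
$$

*Step 3: closing the loop.* By (2.8a), $\bar b_N|u|\le\sqrt{\beta_0}\,|X|_P$. Combining this with (2.13) and (2.12) yields

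$$
U\le D+\kappa U .
$$

So $U$ is bounded independently of $T$. By (2.12) and (2.13), so are $W$ and $\mathrm e^{\sigma t}|X(t)|$, which controls the modes $n\le N_0$. For $n>N_0$, the right side of (2.11) bounds both $\mathrm e^{\sigma t}|z_n|$ and $\mathrm e^{\sigma t}|e_n|$, and its $\ell^2$ norm is at most $D$. Parseval's identity now gives, for every $z_0$,

$$
\|z(\cdot,t)\|^2+\|z(\cdot,t)-\hat z(\cdot,t)\|^2\le D\,\mathrm e^{-2\sigma t}\|z_0\|^2,\qquad t\ge0.\tag{2.14}
$$

**Feasibility.** Assume (2.5). Then $F+\delta I$ is Hurwitz, so some $P>0$ solves $PF+F^{\mathrm T}P+2\delta P=-I$. Regard $\gamma$ as a free parameter, and take $S_J=I$, $G_J=0$ and $R_J=\gamma I$. At $h_y=h_u=0$,

$$
\Phi\le\begin{bmatrix}-I&M\\ *&-\gamma I\end{bmatrix},
$$

where $M$ does not depend on $\gamma$. Fix $\gamma>|M|^2$, so that $\Phi<0$. By continuity, there is $h_*>0$ such that $\Phi<0$ for all $h_y,h_u\le h_*$. Nothing so far involves $N$.

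The matrix $\Phi$ is linear in $(P,S_J,R_J,G_J,\gamma)$ and nonincreasing in $\gamma$. Multiply all these variables by one positive constant so that $\gamma=2\delta_1/\sup_N\bar c_N^2$. Then (2.8b) and (2.8c) hold for every $N\ge N_0$.

Finally, fix $\beta>0$ with $\mathcal K^{\mathrm T}\mathcal K<\beta P$ and put $\beta_0=\beta\bar b_N^2$. Then (2.8a) holds. So does (2.9) for all large $N$, because $\bar b_N/\mu_{N+1}\to0$.

This proves the following theorem.

**Theorem 2.1.** *Consider the closed loop (2.1), (2.4). Let $\delta,\delta_1>0$ and let $N_0$ satisfy (2.3).*

*(i) Suppose that the LMIs (2.8) are feasible for given gains $L_0,K_0$, a given $N\ge N_0$ and given $h_y,h_u>0$. Then some $\sigma\in(0,\delta)$ satisfies (2.10). For each such $\sigma$ there is $D>0$ such that (2.14) holds for all $z_0\in L^2(\Omega)$ and all measurable delays $\tau_J(t)\in[0,h_J]$.*

*(ii) Suppose that the gains satisfy (2.5). Then there are $N_*$ and $h_*>0$ such that (2.8) is feasible for all $N\ge N_*$ and all $h_y,h_u\in(0,h_*]$.*

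**Remark 2.1.** Theorem 2.1 contains [12, Theorem 2.1] once two slips in the printed statement are corrected.

First, [12, (2.17)] prints $[C_0,0]$ for our $\mathcal C=[0,C_0]$. The output injection acts on the estimation error, as in [12, (2.16)], so the closed-loop equation [12, (2.18a)] requires $[0,C_0]$.

Second, the controller inequality [12, (2.11b)] is printed as non-strict, which allows $F$ to have an eigenvalue with real part $-\delta$. In that borderline case the LMIs are infeasible for this $\delta$. Indeed, (2.8c) implies $\Theta\le0$. Since $(1-\varepsilon_y)S_y>0$, this forces $PF+F^{\mathrm T}P+2\delta P<0$, and hence (2.5). So (2.5) is necessary in (ii). Borderline gains do satisfy (2.5) for every smaller $\delta$. Theorem 2.1 applies with that value, and they too stabilize the plant for large $N$ and small delays.

## 3 Boundary sensor or boundary actuator

Let $\mathcal H$ be the space of $H^1(\Omega)$ functions that vanish on $\Gamma_D$. On this space, $\sum_n\lambda_n\langle g,\phi_n\rangle^2=\|\nabla g\|^2$ is equivalent to $\|g\|_{H^1}^2$. Take $z_0\in\mathcal H$. We consider two variants of (2.1), with the summability assumptions of [12].

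**(a) Boundary sensor.** Let $b\in\mathcal H^d$ and $c\in L^2(\Gamma_N)^d$. The output integral and the coefficients $c_n=\int_{\Gamma_N}c\,\phi_n$ are now taken over $\Gamma_N$. Assume $\sum_{n>N}|c_n|^2/\lambda_n\le\varrho_N$ for a bounded positive sequence $\varrho_N$, and put

$$
\bar b_N^2=\sum_{n>N}\lambda_n|b_n|^2,\qquad\bar c_N^2=\varrho_N .
$$

**(b) Neumann actuator.** Keep the non-local sensor, and move the input to the boundary condition $\partial z/\partial\mathbf n=b^{\mathrm T}u(t-\tau_u)$ on $\Gamma_N$, with $b\in L^2(\Gamma_N)^d$. Green's identity gives (2.2) with $b_n=\int_{\Gamma_N}b\,\phi_n$. Assume $\sum_{n>N}|b_n|^2/\lambda_n\le\rho_N$ for a bounded positive sequence $\rho_N$, and put

$$
\bar b_N^2=(\lambda_{N+1}+|q|)\rho_N,\qquad\bar c_N^2=\sum_{n>N}|c_n|^2 .
$$

In both cases, for $0\le\sigma<\delta$,

$$
\sum_n|c_n||z_n(0)|\le D\|z_0\|_{H^1},\qquad
\sum_{n>N}\frac{|b_n||c_n|}{\mu_n-\sigma}\le\frac{\bar b_N\bar c_N}{\mu_{N+1}-\sigma},\qquad
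\sum_{n>N_0}\frac{\lambda_n|b_n|^2}{(\mu_n-\sigma)^2}<\infty.\tag{3.1}
$$

The first two bounds follow from Cauchy–Schwarz with weights $\lambda_n$. For the second in case (b), we also use that $\sqrt{\lambda+|q|}/(\lambda-q-\sigma)$ decreases for $\lambda\ge\lambda_{N+1}$. The third holds because $\sum_n|b_n|^2/\lambda_n<\infty$.

By (3.1) with $\sigma=0$, a continuous $\hat z$ determines a continuous $\mathcal H$-valued $z$, so the Picard iteration works as before. The first two bounds give (2.12), and Step 2 is unchanged. The third lets us sum the squares of (2.11) with weights $\lambda_n$ in Step 3. The feasibility argument used only that $\bar c_N$ is bounded and $\bar b_N/\mu_{N+1}\to0$, and both facts remain true. We obtain:

**Theorem 3.1.** *Under the assumptions of case (a) or (b), and with the stated $\bar b_N,\bar c_N$, Theorem 2.1 holds for $z_0\in\mathcal H$ with $H^1$ norms in (2.14).*

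**Remark 3.1.** Case (a) recovers [12, Theorem 3.1], read as in Remark 2.1. That theorem uses the larger LMI [12, (2.31)], whose leading principal block is $\Phi$, so its hypotheses imply ours. Conversely, our construction gives $\Phi<0$, and the larger LMI then holds for a large enough weight $p_e$ by a Schur complement.

Case (b) is not the same statement as [12, Theorem 4.1], which uses $\rho_N$ and $\lambda_N^{-1}\sum_{n>N}|c_n|^2$ in place of our $\bar b_N^2$ and $\bar c_N^2$. We do not claim stability with those constants.

## 4 Conclusions

The LMIs of Wang and Fridman amount to a small-gain condition between the controlled modes and the remaining ones. Their main theorem, read as in Remark 2.1, follows from the two estimates (2.12) and (2.13) and one choice of matrix variables. The same argument gives the decay rate (2.10) and a delay bound independent of the observer dimension. Keeping the modal sum in (2.12), instead of its Cauchy–Schwarz bound, may lower the required dimension in examples. We have not tested this numerically.

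## References

[1] M. J. Balas. Finite-dimensional controllers for linear distributed parameter systems: exponential stability using residual mode filters. *J. Math. Anal. Appl.*, 133:283–296, 1988.

[2] R. Curtain. Finite-dimensional compensator design for parabolic distributed systems with point sensors and boundary input. *IEEE Trans. Automat. Control*, 27:98–104, 1982.

[3] E. Fridman. *Introduction to Time-Delay Systems: Analysis and Control*. Birkhäuser, 2014.

[4] E. Fridman and U. Shaked. Input–output approach to stability and $L_2$-gain analysis of systems with time-varying delays. *Systems Control Lett.*, 55:1041–1053, 2006.

[5] L. Grüne and T. Meurer. Finite-dimensional output stabilization for a class of linear distributed parameter systems — a small-gain approach. *Systems Control Lett.*, 164, 2022. arXiv:2104.06102.

[6] I. Karafyllis and M. Krstic. *Input-to-State Stability for PDEs*. Springer, 2019.

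[7] R. Katz and E. Fridman. Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs. *Automatica*, 122:109285, 2020.

[8] R. Katz and E. Fridman. Delayed finite-dimensional observer-based control of 1-D parabolic PDEs. *Automatica*, 123:109364, 2021.

[9] F. Mazenc, M. Malisoff, and M. Krstic. Vector extensions of Halanay's inequality. *IEEE Trans. Automat. Control*, 67:1453–1459, 2022.

[10] P. Park, J. W. Ko, and C. Jeong. Reciprocally convex approach to stability of systems with time-varying delays. *Automatica*, 47:235–238, 2011.

[11] A. Selivanov and E. Fridman. Output-feedback control of the semilinear heat equation via the $L^2$ residue separation and harmonic inequality. arXiv:2501.16041, 2025.

[12] P. Wang and E. Fridman. Delayed finite-dimensional observer-based control of 2D linear parabolic PDEs. *Automatica*, 164:111607, 2024. arXiv:2401.07246.
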